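# A phase transition in the variance parameter of weighted-mean ranked node networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Bayesian networks in which all nodes have $m$ states and the conditional probability tables are generated with the ranked nodes method. For networks of unrestricted size that use the weight expression WMEAN, a phase transition is established in the smallest variance parameter permitted. Above the transition, the effect of elicitation errors on the output is bounded independently of the graph, and the dependence of the output on $n$ inputs can be described to any fixed accuracy with $O(n\log n)$ bits. Below it, suitable networks amplify arbitrarily small errors in the weights, and exponentially many bits are needed. The transition is located exactly for even $m$ and within a window of relative width $O(m^{-2})$ for odd $m$. It lies below $1/(12m)$ and is asymptotic to $1/(4\pi m)$. When the variances are unrestricted, the tables that networks can approximate with all four weight expressions are characterized by two families of linear inequalities.

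## 1. Introduction

A Bayesian network (BN) describes a joint probability distribution by a directed acyclic graph and one conditional probability table (CPT) per node. When data are scarce, the CPTs come from experts. Since a CPT has exponentially many rows, it is usually generated from a few elicited parameters, see the review [1].

One such technique is the ranked nodes method (RNM) of Fenton *et al.* [2], which is meant for ordinal variables. The expert chooses a weight expression, weights for the parent nodes, and a variance parameter. Laitila and Virtanen have examined the use of RNM with continuous scales [3], its theoretical basis and fit to real CPTs [4], and the elicitation of its parameters [5]. In [6], they show by analysis and experiments that, in certain scenarios, the two most probable states of a child node are insensitive to the variance parameter and to specific changes in the weights.

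These results concern a single CPT, whereas an application relies on a whole network. This leaves two questions. Do small errors in the separate CPTs remain small in the output? Which relationships between inputs and output can RNM portray when intermediate nodes are available?

For general BNs, experiments suggest low sensitivity to errors [7], but highly sensitive examples exist [8]. Bounds have been derived from the contraction of individual CPTs in total variation [9, 10]. Noise thresholds are known for Boolean circuits [11] and for broadcasting on directed acyclic graphs [12], and Gaussian averaging on grids is analyzed in [13]. These works do not treat the combination of discretization and truncation that defines RNM.

This paper shows that, for the weight expression WMEAN on a common scale of $m$ states, the variance parameter governs the answer to both questions. After the definitions in Section 2, Section 3 establishes two regimes. With large variances, every network is robust, and its table is close to an average of the tables of bounded-size networks. With small variances, and no limit on the numbers of nodes and parents, errors can be amplified without bound and every monotone two-valued rule can be approximated. Section 4 locates the transition, exactly for even $m$ and within a narrow window for odd $m$. It occurs at a variance close to $1/(4\pi m)$, which for large $m$ far exceeds the squared state width $1/m^2$. Section 5 shows that, for large $m$, three parents per node suffice for amplification at variances of the same order. Section 6 characterizes what can be approximated with unrestricted variances and all four weight expressions. Section 7 concludes.

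The proofs borrow several known devices: Dobrushin's coupling [14], von Neumann's restoration of bundled signals [11], Maurey's sampling argument as applied to deep networks in [15], the Fourier analysis of quantization [16], and the max–min representation of monotone nonexpansive functions [17].

## 2. Networks built with Ranked Nodes Method

Every node has $m\ge2$ states. They are identified with the midpoints $c_k=(k-\frac12)/m$ of the state intervals $[\frac{k-1}m,\frac km]$. Let $q(y)$ be the midpoint of the interval containing $y$, and let $TN(u,\sigma^2)$ be $N(u,\sigma^2)$ truncated to $[0,1]$. Fix a sample size $s\ge2$, and let $U$ be uniform on $s$ equidistant points of $[-\frac1{2m},\frac1{2m}]$, including the endpoints.

For parent states $x_1,\dots,x_r$, RNM generates the distribution of $q(Y)$, where
$$Y\mid\mu\sim TN(\mu,\sigma^2),\qquad \mu=f(x_1+U_1,\dots,x_r+U_r),\tag{1}$$
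and the $U_i$ are independent copies of $U$. This is the average over $s^r$ combinations of sample points described in [6, Section 2]. The weight expression $f(z)$ is one of the following.

- WMEAN is $\sum_iw_iz_i$, with $w_i\ge0$ and $\sum_i w_i=1$.
- WMIN and WMAX are the minimum and the maximum over $i$ of $(w_iz_i+\sum_{j\ne i}z_j)/(w_i+r-1)$, with $w_i\ge1$.
- MIXMINMAX is $w\min_iz_i+(1-w)\max_iz_i$, with $0\le w\le1$.

A *network* is a finite BN whose parentless nodes are $n$ *inputs* and any number of *roots* with arbitrary independent priors. All other nodes are *generated* by Eq. (1), each with its own parameters. One generated node $X_C$ is the *output*. A *scenario* $x$ assigns states to the inputs. The *table* of the network is $P(X_C\mid x)$, and the distance between two tables is the largest difference between corresponding entries.

For $Y\sim TN(u,\sigma^2)$, define the mean response and the gain by
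$$T(u)=E\,q(Y),\qquad G=\max_{0\le u\le1}T'(u).$$
They depend only on $m$ and $\sigma^2$. As $T'(u)=\operatorname{Cov}(q(Y),Y)/\sigma^2$, the analytic function $T$ is strictly increasing and $G\le1/(4\sigma^2)$.

**Lemma 1.** *Let $Y(u,\xi)$ be the $\xi$-quantile of $TN(u,\sigma^2)$. Then $0\le\partial Y/\partial u\le1$ for all real $u$. Consequently, for uniform $\xi$ and $u,u'\in[0,1]$,*
$$E|q(Y(u,\xi))-q(Y(u',\xi))|=|T(u)-T(u')|\le G|u-u'|.\tag{2}$$

*Proof.* Let $p$ and $F$ be the density and the distribution function of $TN(u,\sigma^2)$. Differentiation gives
$$-\partial_uF(y)=p(y)-F(y)p(1)-(1-F(y))p(0)\le p(y).\tag{3}$$
The left side also equals $\operatorname{Cov}(\mathbf 1_{Y>y},Y)/\sigma^2\ge0$. The first claim follows from $\partial_uY=-\partial_uF/p$. The difference inside the expectation in Eq. (2) therefore has constant sign, which gives the second. ∎

## 3. Two regimes of networks generated with WMEAN

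Call a variance *amplifying* if there are $\lambda\in(0,1]$ and $z\in[c_1,c_m]$ such that
$$S(t)=T(\lambda t+(1-\lambda)z)\tag{4}$$
satisfies $S(t)<t$ and $S(t')>t'$ for some $0\le t<t'\le1$. All small variances are amplifying, because $T\to q$ inside the state intervals as $\sigma\to0$. Define
$$\sigma_-^2=\sup\{\sigma^2:\sigma^2\text{ is amplifying}\},\qquad \sigma_+^2=\sup\{\sigma^2:G\ge1\}.$$
The mean value theorem gives $\sigma_-^2\le\sigma_+^2$. Section 4 shows that the two values are equal for even $m$.

Let $\mathcal N(\sigma^2)$ be the family of networks in which every generated node uses WMEAN and a variance of at least $\sigma^2$. Let $2^{H_n(\varepsilon)}$ be the least number of tables needed to approximate every $n$-input table of this family within $\varepsilon$. Thus $H_n(\varepsilon)$ is the number of bits needed to specify such a table to accuracy $\varepsilon$.

**Proposition 1.**

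**(a)** *Let $\sigma^2>\sigma_+^2$, and let $\Gamma$ be the largest gain over variances of at least $\sigma^2$. Then $\Gamma<1$, and the following hold in $\mathcal N(\sigma^2)$ for every $\varepsilon>0$.*

1. *If all priors and all CPT rows of a network are changed arbitrarily, each by at most $\varepsilon$ in total variation, its table changes by at most $m\varepsilon/(1-\Gamma)$.*
2. *There is $C=C(m,\sigma,\varepsilon)$ such that every table with $n\ge1$ inputs is within $\varepsilon$ of the average of at most $Cn$ tables of networks whose outputs have at most $C$ ancestors. Moreover, $H_n(\varepsilon)=O(n\log n)$.*

**(b)** *Let $\sigma^2<\sigma_-^2$. There are distributions $\pi_-\ne\pi_+$ such that the following hold in $\mathcal N(\sigma^2)$ for every $\varepsilon>0$.*

1. *There are two networks that differ only in their weights, by at most $\varepsilon$ in $\ell_1$-norm at each node, and whose output distributions are within $\varepsilon$ of $\pi_-$ and $\pi_+$, respectively.*
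2. *For every $n$ and every upward closed set $\mathcal U$ of scenarios, some table is within $\varepsilon$ of $\pi_+$ on $\mathcal U$ and of $\pi_-$ elsewhere. Moreover, $H_n(\varepsilon)\ge m^{n-1}/n$ if $\varepsilon$ is less than half the distance between $\pi_-$ and $\pi_+$.*

### 3.1. Proof of Proposition 1(a)

The gain is continuous in the variance and tends to zero at infinity, so $\Gamma<1$.

Fix a scenario. Couple the original nodes $X_v$ and the perturbed nodes $\tilde X_v$ in topological order, and put $e_v=E|X_v-\tilde X_v|$. At a generated node, first couple the two original rows corresponding to the two parent configurations, using common $U_i$ and $\xi$. Then couple the second row maximally with its perturbed version. By Eq. (2),
$$e_v\le\Gamma\sum_iw_ie_i+\varepsilon .$$
Parentless nodes have $e_v\le\varepsilon$, so $e_v\le\varepsilon/(1-\Gamma)$ throughout. Distinct states are at least $1/m$ apart, which proves the first claim.

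For the second claim, let each generated node independently draw $M$ parents, with replacement and with probabilities $w_i$. Replace its weights by the observed frequencies $\tilde w_i$, and delete arcs of weight zero. Let $\tilde X_v$ now denote the nodes of this random network, run with the same root states and the same variables $U_i,\xi$ as the original. Then
$$\tilde\mu-\mu=\sum_i\tilde w_i(\tilde X_i-X_i)+\sum_i(\tilde w_i-w_i)(X_i+U_i).$$
The vector $\tilde w$ is independent of the other variables on the right. Given these variables, the last sum has mean zero and variance at most $1/(4M)$. Hence
$$e_v\le\Gamma\sum_iw_ie_i+\frac1{2\sqrt M},\qquad\text{and so}\qquad e_v\le\frac1{2\sqrt M(1-\Gamma)}.$$

In the sampled graph, turn every generated node whose shortest path to the output has length $d$ into a root with a fixed state. A node at distance $j$ has its parents at distance at most $j+1$. Induction in topological order with Eq. (2) therefore shows that a node at distance $j\le d$ changes by at most $\Gamma^{d-j}$ in expectation. The output now has at most $M+\dots+M^d$ ancestors. Choose $M$ and $d$ so that
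$$m\left(\frac1{2\sqrt M(1-\Gamma)}+\Gamma^d\right)\le\frac\varepsilon2 .$$
The expected table of the resulting random network is then within $\varepsilon/2$ of the original table.

Average the tables of $N$ independent copies. By Hoeffding's inequality, some entry deviates from its expectation by more than $\varepsilon/2$ with probability at most $2m^{n+1}e^{-N\varepsilon^2/2}$. This is below one for some $N=O(n)$, which gives the required average.

Each of the $N$ tables involves boundedly many inputs. It is specified to any fixed accuracy by naming these inputs and rounding its entries, which takes $O(\log n)$ bits. Applying this with $\varepsilon/2$ in place of $\varepsilon$ bounds $H_n(\varepsilon)$. ∎

The first coupling also changes the joint distribution of any $k$ nodes by at most $km\varepsilon/(1-\Gamma)$ in total variation. It thus controls posterior probabilities whenever the evidence involves boundedly many nodes and has probability bounded away from zero.

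### 3.2. Proof of Proposition 1(b)

The proof uses an auxiliary lemma, which is needed again in Section 6. Fix a set of permitted variances. Call a function $g$ of the scenario *attainable* if, for every $\eta>0$, there are a WMEAN network and coefficients $a_v\in[0,\eta]$ with $\sum_va_v=1$ such that
$$E\Big|\sum_va_vX_v-g(x)\Big|\le\eta\quad\text{in every scenario }x.$$

**Lemma 2.** *Let $T$ correspond to a permitted variance $\sigma^2$.*

1. *The constants in $[c_1,c_m]$ and the functions $x\mapsto E\,T(x_i+U)$ are attainable.*
2. *Attainability is preserved by convex combinations, pointwise limits and the map $g\mapsto T\circ g$.*
3. *If $g$ is attainable, the distributions of $q(Y)$ with $Y\sim TN(g(x),\sigma^2)$ form a limit of tables of WMEAN networks.*

*Proof.* For the first claim, average many independent roots, or many nodes whose only parent is the $i$th input. Convex combinations are obtained by joining networks that share only their inputs. Limits are covered because there are finitely many scenarios.

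Add a node with weights $a_v$. Since $\sum_va_v^2\le\eta$, its mean parameter satisfies $E|\mu-g(x)|\le\eta+\sqrt\eta$. This proves the third claim. If $N$ such nodes are added, they are conditionally independent given the earlier nodes. Their average differs from $T(g(x))$ by at most $N^{-1/2}+G(\eta+\sqrt\eta)$ in expectation, so $T\circ g$ is attainable. ∎

Choose an amplifying variance larger than $\sigma^2$ and use it at every node. The function $S$ in Eq. (4) is analytic and increasing, and it maps $[0,1]$ into $(c_1,c_m)$. It therefore has finitely many fixed points. Among them are consecutive ones $t_-<t_0<t_+$ such that $S(t)<t$ on $(t_-,t_0)$ and $S(t)>t$ on $(t_0,t_+)$. On these two intervals, the iterates of $S$ converge to $t_-$ and $t_+$, respectively.

Let $\pi_\pm$ be the distribution of $q(Y)$ when the mean parameter is $\lambda t_\pm+(1-\lambda)z$. Its mean is $t_\pm$, so $\pi_-\ne\pi_+$.

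For the first claim, take $N$ roots fixed at $c_1$, another $N$ fixed at $c_m$, and $d$ layers of $N$ generated nodes. Spread the weights evenly within each of these groups. The first layer weights the roots so that their weighted mean is $\lambda(t_0\pm\delta)+(1-\lambda)z$. Each later layer gives total weight $\lambda$ to the preceding layer and $1-\lambda$ to a combination of roots with mean $z$.

As $N\to\infty$, the average of layer $j$ converges in probability to $S^j(t_0\pm\delta)$. The weights for the two signs differ by $O(\delta)$. Choose $\delta$ small, then $d$ large, then $N$ large, and take the output from the last layer.

For the second claim, let $g$ be attainable and let $\theta$ be a number that is not a value of $g$. For small $\alpha>0$, the function $t_0+\alpha(g-\theta)$ takes values in $(t_-,t_+)$ and is a convex combination of $g$ and a constant in $[c_1,c_m]$. Iterating $S$ and applying Lemma 2 shows that the function equal to $t_+$ on $\{g>\theta\}$ and to $t_-$ elsewhere is attainable. Say that this function *encodes* the set $\{g>\theta\}$.

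Since $E\,T(x_i+U)$ is strictly increasing in $x_i$, every set $\{x_i\ge c_k\}$ can be encoded. Applying a threshold to the average of two encodings gives their union or intersection. Hence every upward closed set has an encoding $g$. Lemma 2 applied to $\lambda g+(1-\lambda)z$ gives the required table.

Finally, some value of $\sum_ix_i$ is shared by at least $m^{n-1}/n$ scenarios. Distinct subsets of these scenarios have distinct upward closures, which gives the bound on $H_n$. ∎

## 4. Location of the critical variance

**Proposition 2.**

1. *For even $m$, $\sigma_-^2=\sigma_+^2$, and the common value is the unique positive solution $\sigma^2$ of*
$$\frac1m\sum_{j=1}^{m-1}\left(e^{-(j/m-1/2)^2/(2\sigma^2)}-e^{-1/(8\sigma^2)}\right)=\int_0^1e^{-(y-1/2)^2/(2\sigma^2)}\,dy.\tag{5}$$
2. *For every $m\ge2$, $\sigma_+^2<1/(12m)$.*
3. *As $m\to\infty$,*
$$\sigma_\pm^2=\frac{1+O(m^{-1}\log m)}{4\pi m},\qquad \frac{\sigma_+^2}{\sigma_-^2}=1+O(m^{-2}).$$

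For $m=2,4,6$, the solutions of Eq. (5) are approximately $0.038$, $0.019$ and $0.013$. For $m=4$ and $m=6$, they lie between the reference values $1/(4m^2)$ and $1/m^2$ used in [6]. The proof follows two lemmas.

In this section and the next, the unit scale is centered and multiplied by $m$, which leaves gains unchanged. Put
$$L=m/2,\qquad c=L-\tfrac12,\qquad \tau=m\sigma,\qquad \omega=e^{-2\pi^2\tau^2}.$$
The scale is $[-L,L]$, the states are $-c,\dots,c$, and $T$ is odd. The endpoints of the state intervals lie in $b+\mathbb Z$, where $b=0$ for even $m$ and $b=\frac12$ for odd $m$. Extend $q$ to the real line using this grid. Let $\varphi$ be the density of $N(0,\tau^2)$, let $\psi=-\varphi'$, and let $Z$ be standard normal. With $\{y\}$ denoting the fractional part, define for $a\ge0$
$$B(a)=\sum_{j\ge0}\varphi(a+j)-\int_a^\infty\varphi(y)\,dy=\int_0^\infty\psi(a+y)(1-\{y\})\,dy.\tag{6}$$

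**Lemma 3.** *Let $A(u)=P(|u+\tau Z|\le L)$. For $|u|\le L$,*
$$A(u)\,(T'(u)-1)=R(u)-D(u),$$
*where*
$$R(u)=2\sum_{k\ge1}\omega^{k^2}\cos2\pi k(u-b),$$
$$D(u)=B(L-u)+B(L+u)+(c-T(u))\varphi(L-u)+(c+T(u))\varphi(L+u)>0.$$

*Proof.* One has $T(u)=-c+\sum_jP(Y>j)$, with $j$ running over $-L+1,\dots,L-1$. Summing the rescaled Eq. (3) over these points gives
$$A(u)T'(u)=\sum_j\varphi(j-u)-(c-T(u))\varphi(L-u)-(c+T(u))\varphi(L+u).\tag{7}$$
By Poisson summation, $\sum_{j\in b+\mathbb Z}\varphi(j-u)=1+R(u)$. The two tails of this sum and of $\int\varphi=1$ are accounted for by Eq. (6). Subtracting $A(u)$ from Eq. (7) thus gives the claim. ∎

The term $R$ comes from discretization and can raise the slope above one. The term $D$ comes from truncation and always lowers it. Near the transition both are exponentially small in $m$.

Let $\bar R=R(b)=\max R$. For $0\le u\le L$, let $D_*(u)$ be $D(u)$ with $T(u)$ replaced by $\min\{u,c\}$. Since $\varphi(L-u)\ge\varphi(L+u)$,
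$$T(u)\le u\ \Longrightarrow\ D(u)\ge D_*(u).\tag{8}$$

**Lemma 4.** *The following hold for $\tau^2\ge1/7$.*

1. *$\bar R\le2.001\,\omega$ and $R(u)\le\bar R\,(1-1.99\sin^2\pi(u-b))$.*
2. *$\varphi(a)/4\le B(a)\le\varphi(a)$, and $B(a)\ge\varphi(a)/2$ if $a\ge\tau$.*
3. *As functions of $\tau$, $\tau^3\bar R$ is strictly decreasing and $\tau^3D_*(u)$ is nondecreasing.*
4. *If $\tau^2\le L/6$ and $2/3\le u\le L$, then $D_*(u)\ge(2L+1)\varphi(L)$.*
5. *If $\tau^2=L/6$, then $\bar R<2L\varphi(L)$.*

*Proof.* (1) Use $\omega<0.06$ and $\bar R-R(u)\ge4\omega\sin^2\pi(u-b)$.

(2) The upper bound follows from Eq. (6). Integration by parts gives
$$B(a)-\tfrac12\varphi(a)=\int_0^\infty\varphi''(a+y)\,\tfrac12\{y\}(1-\{y\})\,dy,$$
where $\varphi''(y)=(y^2-\tau^2)\varphi(y)/\tau^4$. The integral is nonnegative if $a\ge\tau$. Otherwise it is at least
$$-\frac{\varphi(a)}8\int_0^\tau\frac{\tau^2-y^2}{\tau^4}\,dy=-\frac{\varphi(a)}{12\tau}\ge-\frac{\varphi(a)}4 .$$

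(3) Each $\tau^3\omega^{k^2}$ decreases because $4\pi^2\tau^2>3$. The quantity $\tau^3D_*(u)$ is a nonnegative combination of values $\tau^3\varphi(y)$ and $\tau^3\psi(y)$ with $y\ge0$, all of which are nondecreasing.

(4) By part 2, for $\tau^2\le L/6$ and all $u\in[0,L]$,
$$D_*(u)\ge\max\{\tfrac14,\,L-u-\tfrac14\}\,e^{3u(2-u/L)}\,\varphi(L).\tag{9}$$
Consider the factor multiplying $\varphi(L)$ when $u\ge2/3$. For $L=1$, it is at least $e^{8/3}/4>3$. For $L\ge3/2$, it is at least $(L/2-1/4)e^3$ if $u\le L/2$, and at least $e^{9L/4}/4$ if $u\ge L/2$. Both exceed $2L+1$.

(5) Here $\bar R\le2.001\,e^{-\pi^2L/3}<\sqrt{12L/\pi}\,e^{-3L}=2L\varphi(L)$. ∎

**Proof of Proposition 2**

Suppose that $T'(0)<1\le G$. As $T'$ is even, there is a least $u>0$ with $T'(u)=1$. By Lemma 3 and Eq. (8), this point satisfies
$$0\le T(u)\le u,\qquad R(u)=D(u)\ge D_*(u).\tag{10}$$
To prove $G<1$, it thus suffices to show that $T'(0)<1$ and that no point satisfies Eq. (10).

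**Even $m$.** By Eq. (7), Eq. (5) states that $T'(0)=1$. For $\tau^2\le1/7$, Eq. (7) gives
$$T'(0)\ge\varphi(0)-\varphi(1)\ge(1-e^{-7/2})\sqrt{7/(2\pi)}>1.$$
For $\tau^2\ge1/7$, the sign of $T'(0)-1$ is that of the strictly decreasing function $\tau^3(\bar R-D_*(0))$. This function is negative at $\tau^2=L/6$, where $D_*(0)\ge2L\varphi(L)>\bar R$. Hence Eq. (5) has a unique solution, and the corresponding $\tau_c$ satisfies $1/7<\tau_c^2<L/6$.

If $\tau<\tau_c$, then $T'(0)>1$ and the variance is amplifying with $\lambda=1$. Let $\tau>\tau_c$, so that $\bar R<D(0)$, and suppose that $u$ satisfies Eq. (10). There are three cases.

First, let $u\le1/3$. Apply the inequality of arithmetic and geometric means to the last two terms of $D(u)$, and to $\psi(y-u)+\psi(y+u)$ for $y\ge L$ in Eq. (6). Since $T(u)/c\le2u$ and $u/y\le2u$, this gives
$$D(u)\ge D(0)\,e^{-u^2/(2\tau^2)}\sqrt{1-4u^2}\ge D(0)(1-7.5u^2).$$
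On the other hand, $\sin^2\pi u\ge27u^2/4$, so $R(u)\le\bar R(1-13u^2)<D(u)$.

Second, if $1/3\le u\le2/3$, then $R(u)<0<D(u)$ by Lemma 4(1).

Third, let $u\ge2/3$. At $\tau_c$, one has $D_*(u)\ge(2L+1)\varphi(L)\ge D(0)=\bar R$. By Lemma 4(3), $D_*(u)>\bar R$ at $\tau$.

Each case contradicts Eq. (10), so $G<1$. This proves part 1, and part 2 for even $m$.

**Odd $m$.** Let $\tau^2\ge L/6$. By Lemma 4(1), $R<0$ and hence $T'<1$ on $[0,1/6]$. It remains to show $D_*>\bar R$ on $[1/6,L]$. By Lemma 4(3) and (5), it is enough to show $D_*\ge2L\varphi(L)$ there when $\tau^2=L/6$.

Lemma 4(4) covers $u\ge2/3$. For $1/6\le u\le2/3$, one has $L-u\ge\tau$, and $y\varphi(y)$ decreases for $y\ge\tau$. Thus
$$D_*(u)\ge(L-u)\varphi(L-u)\ge(L-\tfrac16)\varphi(L-\tfrac16)\ge\tfrac89e^{17/18}L\varphi(L)>2L\varphi(L).$$
This completes part 2.

**Asymptotic location.** Write $\tau^2=me^y/(4\pi)$. Then
$$\frac{\varphi(L)}{\omega}=\frac{e^{\pi m\sinh y}}{\tau\sqrt{2\pi}}.\tag{11}$$
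Lemma 4 gives $D\ge\varphi(L)/4$ and $R\le2.001\,\omega$. For large $m$, it follows that $G<1$ whenever $y\ge m^{-1}\log m$.

For the other direction, use the Fourier series $q(t)-t=\sum_{k\ge1}\sin(2\pi k(t-b))/(\pi k)$. Removing the truncation changes the mean response by at most $3E[|u+\tau Z|;\,|u+\tau Z|>L]$. For bounded $u$ and $\tau^2$ of order $m$, this quantity is $O(L\varphi(L))$. Therefore
$$T(u)-u=\sum_{k\ge1}\frac{\omega^{k^2}}{\pi k}\sin2\pi k(u-b)+O(L\varphi(L)).\tag{12}$$
At $y=-m^{-1}\log m$, Eq. (11) gives $L\varphi(L)=o(\omega)$. For $u=b+\frac14$ and large $m$, one then has $T(u)>u$ and $T(-u)<-u$. The variance is amplifying, which proves the first formula of part 3.

**Width of the window.** Let $m$ be odd and large, and take $\tau=m\sigma_+$. Then $G=1$, so some $u\ge0$ satisfies Eq. (10). Moreover,
$$\bar R=R(\tfrac12)\le D(\tfrac12)=O(L\varphi(L)).$$
Together with Eqs. (9) and (10), this shows that $u=O(1)$, and that $R(u)$, $L\varphi(L)$ and $\omega$ have the same order.

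Keep $u$ fixed and decrease $\tau^2$ by $\Delta/m$, where $\Delta$ is a constant. Then $R(u)$ increases by at least $a\Delta\omega/m$, for an absolute constant $a>0$. The values of $\varphi$ and $B$ appearing in $D(u)$ decrease. By Eq. (12), $T(u)=u+O(\omega)$ at both variances, so $D(u)$ increases by at most $O(\omega^2)$. Thus, at the new variance,
$$T'(u)\ge1+\frac{a\Delta\omega}{2m}.$$
Choose $z\in\{-c,c\}$ and $\lambda\in(0,1]$ with $u=\lambda T(u)+(1-\lambda)z$. Then $1-\lambda=O(\omega/m)$, with a constant independent of $\Delta$ for large $m$. The point $T(u)$ is a fixed point of $S$ with slope $\lambda T'(u)$, which exceeds one if $\Delta$ is large enough. The new variance is therefore amplifying. Its relative distance from $\sigma_+^2$ is $O(m^{-2})$. ∎

## 5. Amplification with few parent nodes

The constructions of Section 3.2 use many parents per node. The next result shows that the order $1/m$ persists when the number of parents is fixed.

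**Proposition 3.** *Fix $r\ge3$ and $0<\kappa<1-1/r$. Let $m$ be sufficiently large and let $\sigma^2=\kappa/(4\pi m)$. Consider complete trees in which each generated node has $r$ parents and uses WMEAN with equal weights and variance $\sigma^2$, and all roots have a common prior. For every $\varepsilon>0$, there are such a tree and two priors within $\varepsilon$ in total variation for which the expected outputs differ by one eighth of a state width.*

*Proof.* Use the rescaled units, and put $\beta=r/(r-1)$, so that $\beta\kappa<1$. Take priors supported on $b\pm\frac12$. Let $X_j$ be a node at level $j$, the roots being at level $0$, and let $a_j=EX_j$. Let $\mu_j$ be the mean parameter of a node at level $j+1$.

The estimates below are for $m\to\infty$. They are uniform in the prior and in $j$, provided that $|a_i|\le2$ for $i\le j$. This proviso is verified at the end.

**Truncation.** Say that $X$ has variance proxy $V$ if $Ee^{t(X-EX)}\le e^{t^2V/2}$ for all $t$. By Lemma 1, $\operatorname{Var}Y=\tau^2\partial_uEY\le\tau^2$ for every real $u$. Exponential tilting only changes $u$, so $Y$ has proxy $\tau^2$. Since $|q(Y)-Y|\le\frac12$, Hoeffding's lemma and Hölder's inequality give $q(Y)$ the proxy $(\tau+\frac12)^2$.

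Both $T(u)$ and $Gu-T(u)$ are nondecreasing. Chebyshev's association inequality and Jensen's inequality then yield
$$Ee^{t(T(\mu_j)-ET(\mu_j))}\le Ee^{tG(\mu_j-a_j)}.$$
Thus $X_j$ has proxy $V_j$, where $V_0=\frac14$ and
$$V_{j+1}=(\tau+\tfrac12)^2+G^2(V_j+\tfrac14)/r .$$
Lemma 3 gives $G\le1+O(\omega)$, so $V_j\le(1+o(1))\beta\tau^2$. As $1+\beta/r=\beta$, the variable $\mu_j+\tau Z$ also has proxy $(1+o(1))\beta\tau^2$.

The truncated variable can be coupled to equal $\mu_j+\tau Z$ unless the latter leaves $[-L,L]$. Omitting the truncation at level $j+1$ therefore changes the mean and the characteristic function of $X_{j+1}$ by at most
$$\exp\left(-(1-o(1))\frac{L^2}{2\beta\tau^2}\right)=\omega^{(1-o(1))/(\beta\kappa^2)}=o(\omega^\beta).$$
The Fourier series used for Eq. (12) now gives
$$a_{j+1}-a_j=\frac\omega\pi\operatorname{Im}Ee^{2\pi i(\mu_j-b)}+o(\omega^\beta).\tag{13}$$
In particular, each step of $a_j$ is $O(\omega)$.

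**Discretization.** Let $\chi_j(\xi)=Ee^{i\xi(X_j-a_j)}$, and let $0<\xi\le2\pi/3$. The periodic function $e^{i\xi(q(y)-y)}$ has mean $\sin(\xi/2)/(\xi/2)$, and its Fourier coefficients have modulus at most one. After Gaussian averaging, the nonconstant terms contribute $O(e^{-\tau^2(2\pi-\xi)^2/2})=O(\omega^{4/9})$. This also absorbs the truncation error and the change of mean. Hence
$$\chi_{j+1}(\xi)=\gamma(\xi)\,e^{-\tau^2\xi^2/2}\,\chi_j(\xi/r)^r+O(\omega^{4/9}),\tag{14}$$
where
$$\gamma(\xi)=\frac{\sin(\xi/2)}{\xi/2}\big(E\cos(\xi U/r)\big)^r$$
is positive and equals $1-O(\xi^2)$.

Let $J=\lceil3\log_rm\rceil$, $j\ge J$ and $\xi_k=2\pi/r^k$. Downward induction on $k=J,\dots,1$ shows that
$$\chi_{j+1-k}(\xi_k)^{r^k}=(1+o(1))\,\Pi_k,\qquad \Pi_k=\prod_{l=k}^{J-1}\gamma(\xi_l)^{r^l}\omega^{1/r^l}\ge a\,\omega^{\beta/r^k},\tag{15}$$
with a constant $a>0$. Indeed, for $k=J$ the left side is $(1+O(m^2r^{-2J}))^{r^J}=1+O(1/m)$. In the induction step, the main term of Eq. (14) has modulus at least a constant times $\omega^{\beta/r^{2k}}\ge\omega^{1/6}$. Its relative error is thus $O(\omega^{5/18})$. After taking powers, the errors of all steps total $O(Jr^J\omega^{5/18})=o(1)$.

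Now $Ee^{2\pi i(\mu_j-a_j)}=(E\cos(2\pi U/r))^r\chi_j(\xi_1)^r$, and $E\cos(2\pi U/r)\ge\frac12$. Equations (13) and (15) give
$$a_{j+1}-a_j=\eta\,\big(\sin2\pi(a_j-b)+o(1)\big)\qquad(j\ge J),\tag{16}$$
where $\eta>0$ depends on neither $j$ nor the prior.

**Amplification.** The first $J$ steps move $a_j$ by $o(1)$ in total. Afterwards, Eq. (16) moves it towards $b$ whenever $\frac58\le|a_j-b|\le\frac78$. Since the steps are $o(1)$, induction gives $|a_j-b|\le\frac34$ for all $j$, which verifies the proviso.

In the same way, the sequence starting at $b+\frac12$ stays above $b+\frac14$, and the sequence starting at $b-\frac12$ stays below $b-\frac14$. On $[b+\frac18,b+\frac38]$, the steps after level $J$ are at least $\eta/2$. Hence every sequence visits $I=[b+\frac18,b+\frac14]$ only finitely often.

By Lemma 1, $a_d$ is a continuous nondecreasing function of $a_0$. The set $\{a_0:a_d\in I\}$ is therefore an interval whose endpoints are mapped to the endpoints of $I$. By dominated convergence, its length tends to zero as $d\to\infty$. Its endpoints give the required priors. ∎

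## 6. Tables obtainable with unrestricted variances

In this section the states are labeled $1,\dots,m$. Let $x^+$ be the scenario obtained by raising every input of $x$ by one state, except those already in the highest state. For a table, write $\bar F(k\mid x)=P(X_C\ge k\mid x)$.

**Proposition 4.** *Let all nodes have $m$ states, and let all positive variances be permitted. The following are equivalent for a table.*

1. *It is a limit of tables of networks using any of the four weight expressions.*
2. *It is a limit of tables of networks using only WMEAN.*
3. *For all states $k$ and all scenarios $x\le x'$,*
$$\bar F(k\mid x)\le\bar F(k\mid x'),\qquad \bar F(k+1\mid x^+)\le\bar F(k\mid x).\tag{17}$$

The first inequality says that raising inputs cannot lower the output. The second says that raising all inputs by one state raises the output by at most one state. No choice of intermediate nodes on the common scale removes either restriction.

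*Proof.* Clearly 2 implies 1.

To show that 1 implies 3, note that every weight expression is nondecreasing and satisfies $f(z_1+\delta,\dots,z_r+\delta)=f(z)+\delta$. These properties also underlie [6, Lemma 1]. Run a network in two scenarios with the same root states and the same variables $U_i,\xi$. By Lemma 1, the order of the inputs is inherited by every node. Furthermore, if all parents rise by at most one state, then $\mu$, $Y$ and $q(Y)$ each rise by at most one state width. Induction over the nodes gives Eq. (17), which is preserved by limits.

It remains to show that 3 implies 2. Apply Lemma 2 with all variances permitted. Letting $\sigma\to0$ shows that an attainable function that avoids half-integers remains attainable after rounding to the nearest integer. In the same limit, $E\,T(x_i+U)$ tends to a value within $1/(2s)$ of $x_i$. Hence each coordinate $x_i$ is attainable.

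Let $g$ and $h$ be attainable and integer-valued. Mixing $(g+h)/2$ with a small weight on the constant $m$ and rounding gives $\lceil(g+h)/2\rceil$. Repeating the substitution $h\leftarrow\lceil(g+h)/2\rceil$ gives, after finitely many steps,
$$g+\mathbf 1_{h>g},$$
with $h$ denoting the initial function. The choice $h=m$ gives $\min\{g+1,m\}$. Repeating the substitution $g\leftarrow g+\mathbf 1_{h>g}$ gives $\max\{g,h\}$. By symmetry, $\max\{g-1,1\}$ and $\min\{g,h\}$ are attainable as well.

Next, let $h$ be any nondecreasing state-valued function with $h(x^+)\le h(x)+1$. Then
$$h(x)=\max_y\min_i\max\big\{1,\ \min\{h(y),\ h(y)+x_i-y_i\}\big\},\tag{18}$$
where $y$ runs over all scenarios. Indeed, put $d=\max\{0,\max_i(y_i-x_i)\}$. The term belonging to $y$ is $\max\{1,h(y)-d\}$. It is at most $h(x)$, with equality for $y=x$. Equation (18) uses only the operations obtained above, so $h$ is attainable.

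Finally, given a table satisfying Eq. (17), put
$$h_\xi(x)=\max\{k:\bar F(k\mid x)\ge\xi\},\qquad 0<\xi\le1.$$
Each $h_\xi$ is nondecreasing and satisfies $h_\xi(x^+)\le h_\xi(x)+1$. For uniform $\xi$, the state $h_\xi(x)$ has the prescribed distribution. There are finitely many distinct functions $h_1\ge\dots\ge h_N$ among the $h_\xi$, and they occur with positive probabilities $p_1,\dots,p_N$.

Introduce additional inputs $Z_1,\dots,Z_N$. The function $\max_j\min\{h_j(x),Z_j\}$ is attainable. By Lemma 2, an output node with a small variance equals it with probability arbitrarily close to one. Turn the $Z_j$ into independent roots on $\{1,m\}$ with
$$P(Z_j=m)=\frac{p_j}{p_j+\dots+p_N}.$$
The function then equals $h_j(x)$ for the first $j$ with $Z_j=m$. This index equals $j$ with probability $p_j$, as required. ∎

## 7. Conclusion

This paper showed that the insensitivity to the variance parameter observed for single CPTs does not extend to whole networks. For WMEAN on a common scale of $m$ states, a transition near $1/(4\pi m)$ separates a family that is uniformly robust but has limited expressive power from one that is exponentially richer but can amplify elicitation errors without bound. Variances of at least $1/(12m)$ always lie on the robust side. With unrestricted variances, Eq. (17) describes exactly what RNM networks on a common scale can approximate.

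The results concern the worst case over networks of unrestricted size. A particular small network may be robust below the transition, and the constants in Proposition 1(a) can be large close to it. Three problems remain open: the behavior between $\sigma_-^2$ and $\sigma_+^2$ for odd $m$, the exact threshold for a fixed number of parents, and the corresponding threshold when WMIN, WMAX and MIXMINMAX are permitted.
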